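# Resolution Limits of Zeroth-Order Optimization: How Large Can the Smoothing Parameter Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) methods replace gradients by differences of function values, which the black box must be able to resolve. The hybrid gradient descent method of Sharma et al. reaches an $\epsilon$-stationary point in dimension $d$ with a coordinate spacing of order $\epsilon/(L\sqrt d)$. We determine how far any algorithm can enlarge this scale. For functions satisfying the descent inequality with constant $L$, and for superpolynomial but subexponential $Q$, the largest separation that a successful algorithm can keep between $Q$ queries is $(4+o(1))(\epsilon/L)\sqrt{\log Q/d}$. For deterministic algorithms the constant is $2\sqrt2$. We also find the largest tolerable evaluation error, including its leading constant. If the curvature is bounded below by $-\ell$, with $L\le\ell\le dL$, the two limits become $\epsilon/\sqrt{L\ell}$ and $\epsilon^2/\sqrt{dL\ell}$, up to logarithmic factors. The hard instances are built from the distance to a Poisson point process.

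## I. Introduction

Zeroth-order optimization is used when an objective can be evaluated but not differentiated, as in black-box attacks on neural networks. Its complexity is usually measured in queries. For a noiseless smooth nonconvex objective, random gradient estimates find an $\epsilon$-stationary point with $O(d/\epsilon^2)$ queries [2], [3]. Direct search needs $O(d^2/\epsilon^2)$ queries with deterministic polling [4], [5] and $O(d/\epsilon^2)$ with random polling [6].

A second resource is resolution. Nearby queries give nearly equal values, so a small smoothing parameter demands an accurate black box. Sharma et al. [1] therefore compare ZO methods by their admissible smoothing parameters as well as their rates. Their method, ZO-HGD, combines random and coordinate-wise differences. Its nonconvex guarantee allows a coordinate spacing $\mu_{\rm c}$ of order $\epsilon/(L\sqrt d)$. Coordinate differences at this spacing tolerate evaluation errors of order $\epsilon^2/(Ld)$ [7]. We ask whether any algorithm can work at a coarser resolution.

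The answer depends on a distinction that does not affect the rate of gradient descent. Assumption 1 of [1] is named gradient Lipschitz continuity, and the proofs there use that property. The inequality it displays, however, is the one-sided descent inequality. This weaker condition suffices for gradient descent and direct search. It is also preserved by arbitrarily sharp soft minima, which approximate nearest-neighbor losses and the margins used in untargeted attacks. We treat both conditions and the range between them.

The closest earlier lower bounds concern bounded evaluation errors. They cover convex objectives [8], [9], local minima of functions with Lipschitz gradient and Hessian [10], and highly smooth functions [11]. Nonconvex query lower bounds without a spacing constraint appear in [12], [13]. To our knowledge, neither the limit on query separation nor the dependence of the error tolerance on the lower curvature bound was known.

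### A. Contributions

- We determine the largest admissible query separation under the descent inequality, with its leading constant. With polynomially many queries, the scale $\mu_{\rm c}$ of [1] can be enlarged only by the square root of a logarithm. Beyond that, the cost is exponential in $dL^2\mu^2/\epsilon^2$, and randomization halves the exponent.
- We determine the largest admissible evaluation error for the same class. Classical direct search attains it.
- Under a lower curvature bound, we show that both limits are governed by the geometric mean of the two curvatures. For Lipschitz gradients, $\mu_{\rm c}$ can be enlarged by a factor $\sqrt d$ and no more, up to logarithms.

Section II defines the models. Sections III and IV treat separated queries and bounded errors, Section V adds the lower curvature bound, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

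Given a differentiable $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, we seek $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$.

**Assumption 1** (Descent inequality). For all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

**Assumption 2** (Lower curvature bound; Section V only). For all $x,y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\ell2\|y-x\|^2 .$$

For $\ell=L$, the two assumptions together say that $\nabla f$ is $L$-Lipschitz. Our hard instances have no sampling noise, so they also satisfy the variance assumption of [1].

An algorithm makes at most $Q$ adaptive queries and may output any point. Its computation is unrestricted. It *succeeds* if, for every admissible instance, its output is $\epsilon$-stationary with probability at least $2/3$.

**Separated queries.** Values are exact, but any two queries must be at distance at least $\mu$. Let $\mu^*(Q)$ be the supremum of the $\mu$ for which some algorithm succeeds, and let $\mu^*_{\det}(Q)$ be its deterministic counterpart. The constraint applies to all pairs of queries, which ZO-HGD itself does not enforce. Constraining only the two points of each difference would be vacuous, because $f(x)-f(y)$ can be computed through a distant third point.

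**Bounded errors.** Queries are unrestricted, but they are answered by an unknown function $\tilde f$ with $\sup|\tilde f-f|\le\delta$. Let $\delta^*(Q)$ be the supremum of the $\delta$ for which some algorithm succeeds.

**Notation.** We write
$$K=\frac{dL\Delta}{\epsilon^2},\qquad q=\log Q,\qquad \beta=\frac qd,\qquad \omega=\sqrt\beta+\frac{\log K}{q}.$$
The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants. The absolute constant $C_0$ is chosen last and is sufficiently large. Throughout,
$$L\Delta\ge C_0\epsilon^2,\qquad Q\ge K^{C_0}.$$

## III. Separated Queries

**The hard instance.** For a nonempty locally finite set $S$, define
$$\phi_S(x)=\tfrac12\operatorname{dist}(x,S)^2 .$$
This is a minimum of paraboloids, so its curvature is at most 1. Let $\Pi$ be a Poisson process with one expected point per unit ball. In high dimension, most points are at distance about 1 from $\Pi$, so $\|\nabla\phi_\Pi\|\approx1$ at most points.

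A query reveals the distance to its nearest point of $\Pi$, but not the direction. Two queries at distance $\mu$ share a nearest point with probability about $e^{-d\mu^2/8}$ at most. This suggests a birthday bound, which we prove for adaptive algorithms.

**Proposition III.1.** If $Q\le e^{d/C_0}$, then
$$\mu^*(Q)\le 4\frac\epsilon L\sqrt\beta\,(1+C\omega),\qquad \mu^*_{\det}(Q)\le 2\sqrt2\,\frac\epsilon L\sqrt\beta\,(1+C\omega).$$
Both bounds hold even for $C^\infty$ objectives.

*Proof.* See Appendix B-1.

**A matching algorithm.** Direct search polls a sphere of radius $\mu$ around a queried point. Random points on a sphere of radius slightly above $\mu/\sqrt2$ are already $\mu$-separated, but the center of such a sphere cannot have been queried. Algorithm 1 therefore never queries its iterates. It finds a spherical cap on which all observed values are low, and moves to a fresh point of that cap.

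> **Algorithm 1: Cap search**
>
> **Input:** radius $a$, cap threshold $t$, sample size $n$, decrease $\gamma$.
>
> Set $x_0=0$ and $v_0=+\infty$. For $k=0,\dots,\lfloor K^2\rfloor-1$:
>
> 1. Draw independent uniform unit vectors $u_1,\dots,u_n$ and query $x_k+au_i$. Abort if a query would violate the separation.
> 2. Find a unit vector $\theta$ minimizing $\max\{f(x_k+au_i):\langle u_i,\theta\rangle\ge t\}$. Call the minimum $v_{k+1}$.
> 3. If $v_{k+1}>v_k-\gamma$, **return** $x_k$.
> 4. Draw a unit vector $u$ uniformly from the cap $\langle u,\theta\rangle\ge t$, and set $x_{k+1}=x_k+au$.

**Proposition III.2.** If $Q\le e^{d/C_0}$, Algorithm 1 with suitable parameters succeeds with separation $4(\epsilon/L)\sqrt\beta(1-C\omega)$. A deterministic direct search succeeds with separation $2\sqrt2(\epsilon/L)\sqrt\beta(1-C\omega)$.

*Proof.* See Appendix B-2.

The two propositions give our main result.

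**Theorem III.3.** Under Assumption 1, if $Q\le e^{d/C_0}$, then
$$\mu^*(Q)=(4+O(\omega))\frac\epsilon L\sqrt{\frac{\log Q}d},\qquad \mu^*_{\det}(Q)=(2\sqrt2+O(\omega))\frac\epsilon L\sqrt{\frac{\log Q}d}.$$

In particular, suppose that $\mu=m\epsilon/(L\sqrt d)$ with $\log K\ll m^2\ll d$. The randomized query complexity is then $\exp((1+o(1))m^2/16)$, and the deterministic complexity is $\exp((1+o(1))m^2/8)$.

## IV. Bounded Evaluation Errors

The typical values of $\phi_\Pi$ fluctuate by only $O(1/d)$, although its gradient has norm about 1. A small error can therefore make it look constant. Hiding an instance by flattening its typical values is the method of [8]–[10]. With the Poisson instance, it matches direct search including the constant.

**Theorem IV.1.** Under Assumption 1, if $Q\le e^{d^2}$, then
$$\delta^*(Q)=\frac{\epsilon^2}{4L}\left(1-Q^{-2/d}+O\Big(\frac{\log K}d\Big)\right).$$
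A deterministic algorithm attains this value.

*Proof.* See Appendix C.

Thus, with polynomially many queries, no algorithm improves the tolerance $\epsilon^2/(Ld)$ by more than a logarithmic factor on this class.

## V. Two-Sided Curvature Bounds

We now impose Assumption 2. The upper bound uses Gaussian smoothing [3] with injected noise, as in [10], [14]. Large variation of the gradient forces the Hessian to have a negative trace on average, which the injected noise converts into descent. The lower bounds apply the regularization of Lasry and Lions [15] to $\phi_\Pi$.

**Theorem V.1.** Suppose Assumptions 1 and 2 hold with $L\le\ell\le dL$. Let $L\Delta\ge d^2\epsilon^2$ and $\log Q\le d^{1/4}/C_0$. For this class,
$$\frac{c\,\epsilon}{\sqrt{L\ell}}\le\mu^*(Q)\le\frac{C\epsilon\log^4Q}{\sqrt{L\ell}},\qquad \frac{c\,\epsilon^2}{\sqrt{dL\ell}}\le\delta^*(Q)\le\frac{C\epsilon^2\log Q}{\sqrt{dL\ell}}.$$
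The left-hand values are attained with $O(dL\Delta/\epsilon^2)$ queries, independently of $\ell$.

*Proof.* See Appendix D.

At $\ell=L$, attainability is essentially the standard smoothing analysis. Table I summarizes the results.

**Table I.** Resolution with polynomially many queries, omitting logarithmic factors.

| Method | Lower curvature | Spacing | Evaluation error |
|---|---|---|---|
| Coordinate differences [1], [7] | $-L$ | $\epsilon/(L\sqrt d)$ | $\epsilon^2/(Ld)$ |
| Optimal (Theorem V.1) | $-L$ | $\epsilon/L$ | $\epsilon^2/(L\sqrt d)$ |
| Optimal (Theorem V.1) | $-\ell$ | $\epsilon/\sqrt{L\ell}$ | $\epsilon^2/\sqrt{dL\ell}$ |
| Optimal (Theorems III.3, IV.1) | unbounded | $\epsilon/(L\sqrt d)$ | $\epsilon^2/(Ld)$ |

## VI. Conclusion

The smoothing scale of ZO-HGD is optimal up to logarithms under the descent inequality, and can be improved by a factor of about $\sqrt d$ under a Lipschitz gradient. Negative curvature thus determines the resolution that function evaluations must have. Three questions remain open: removing the logarithms in Theorem V.1, attaining the constant 4 without the exhaustive search in step 2 of Algorithm 1, and extending the upper bounds to sampling noise.

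## Appendix A. Common Tools

**Conventions.** By rescaling, only the ratios $L\mu/\epsilon$, $L\delta/\epsilon^2$, $L\Delta/\epsilon^2$ and $\ell/L$ matter. Each proof may therefore choose $L$ and $\epsilon$.

We may assume that an algorithm respects its budget and separation on all answer sequences, by stopping it before a violation. We pad it to exactly $Q$ queries with remote points. For a lower bound, it suffices to find a random instance that, with probability greater than $1/3$, is admissible and defeats the algorithm. Fubini's theorem then gives a fixed instance.

**Geometry.** Balls $B(x,r)$ are closed. For a uniform unit vector $u$, let $\alpha(t)=\Pr(u_1\ge t)$. For $0\le t<1$,
$$\tfrac1{2d}(1-t^2)^{d/2}\le\alpha(t)\le e^{-dt^2/2}.\tag{1}$$
The lower bound compares a cap with its base disc, and the upper bound is [16, Lemma 2.2]. Surface area is monotone under inclusion of convex bodies. Applying this to $B(x,r)\cap B(z,w)\subset B(z,w)$ gives
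$$\Pr\big(x+ru\in B(z,w)\big)\le(w/r)^{d-1}.\tag{2}$$
By the parallelogram law, if $\|z-z'\|\ge\mu$ and $\mu\le2D$, then
$$B(z,D)\cap B(z',D)\subset B\Big(\tfrac{z+z'}2,\sqrt{D^2-\mu^2/4}\Big).\tag{3}$$

**Mollification.** Let $W$ have a smooth symmetric density supported in the unit ball. For $0<\tau\le1$, set
$$\phi_S^\tau(x)=\mathbb E\phi_S(x+\tau W)-\tfrac{\tau^2}2\mathbb E\|W\|^2.$$
Since $\frac12\|x\|^2-\phi_S(x)$ is convex, $\phi^\tau_S$ is a $C^\infty$ function satisfying Assumption 1 with $L=1$. Its initial gap is at most $9/2$ if $\operatorname{dist}(0,S)\le2$. If $x$ has a unique nearest point $p\in S$, then for all small $\tau$,
$$\phi^\tau_S(x)=\phi_S(x),\qquad\nabla\phi^\tau_S(x)=x-p.\tag{4}$$

**Poisson processes.** All Poisson processes have one expected point per unit ball. Hence $\operatorname{dist}(x,\Pi)^d$ is a standard exponential variable.

**Lemma A.1.** Let $\Pi_0,\dots,\Pi_N$ be independent Poisson processes. A procedure makes a bounded number of inspections. Each inspection selects an index $j\ge1$ and a ball $A$, based on earlier results, and returns $\Pi_j\cap A$. Let $U_j$ be the union of the balls inspected with index $j$. Call the outcome *clean* if $\Pi_j\cap U_j\cap U_k=\emptyset$ for all $j\ne k$.

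There is a Poisson process $\Pi\subset\Pi_0\cup\bigcup_j(\Pi_j\cap U_j)$ that, on clean outcomes, agrees with $\Pi_j$ on $U_j$ for every $j\ge1$.

*Proof.* Start with $\Pi=\Pi_0$. At inspection $(j,A)$, let $A'$ be the part of $A$ outside all earlier balls, and replace $\Pi_0\cap A'$ by $\Pi_j\cap A'$. Given the earlier results, $\Pi_0$ and $\Pi_j\cap A'$ are independent Poisson processes. The replacement therefore preserves the law of $\Pi$. At the end, $\Pi$ can differ from $\Pi_j$ within $U_j$ only where it was filled from some $\Pi_k$ inside $U_j\cap U_k$. On a clean outcome both processes are empty there. ∎

**Ideal runs.** Fix the algorithm's random seed. In an *ideal run*, query $x_j$ is answered by a rotation-invariant function of $(\Pi_j-x_j)\cap B(0,D)$. The recentered processes $\Pi_j-x_j$ are i.i.d., because $x_j$ depends only on earlier processes. Given all the answers, they remain independent and each has a rotation-invariant law.

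Let $A$ be a ball of radius at most $w$, determined by the answers and by the processes other than $\Pi_j$. By (2),
$$\Pr\big(\Pi_j\cap A\cap B(x_j,2)\ne\emptyset\big)\le\int_0^2(w/r)^{d-1}\,d\,r^{d-1}\,\mathrm dr=2dw^{d-1}.\tag{5}$$

## Appendix B. Separated Queries

### 1. Proof of Proposition III.1

**Randomized algorithms.** Take $L=1$ and
$$M=\log(20Q),\quad D=M^{1/d},\quad \epsilon^{d-1}=\frac1{40dQ},\quad \mu^2=\frac{8D^2}{d-1}\log(40dMQ^2).$$
Both $D$ and $1/\epsilon$ equal $1+O(\beta)$. Hence $D\le2$, $\Delta\ge9/2$, and $\mu/\epsilon=4\sqrt\beta(1+O(\omega))$.

Consider the ideal run that inspects $S_j=\Pi_j\cap B(x_j,D)$ and answers $\phi_{S_j}(x_j)$, or 0 if $S_j$ is empty. Let $\Pi$ be given by Lemma A.1. We bound four bad events.

- Some $S_j$ is empty. This has probability at most $Qe^{-M}=1/20$.
- The outcome is not clean. By (3) and (5), this has probability at most
$$2dQ^2(D^2-\mu^2/4)^{(d-1)/2}\le2dQ^2Me^{-(d-1)\mu^2/(8D^2)}=1/20.$$
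- $\Pi$ meets $B(\hat x,\epsilon)$. By (5) and the independence of $\Pi_0$, this has probability at most $2dQ\epsilon^{d-1}+\epsilon^d\le1/10$.
- $\operatorname{dist}(0,\Pi)>D$. This has probability at most $1/20$.

The answers depend only on the norms of the points of $\Pi_j-x_j$. These norms are almost surely distinct, and given them the directions are independent and uniform. Thus the points of $\bigcup_j\Pi_j$ almost surely have distinct distances from $\hat x$.

Outside the bad events, induction on $j$ shows that the run on $\phi_\Pi$ equals the ideal run. Every query and the output then have a unique nearest point, and $\operatorname{dist}(\hat x,\Pi)>\epsilon$. This happens with probability at least $3/4$ for each seed.

By (4), the algorithm then fails on the admissible function $\phi^\tau_\Pi$ for all sufficiently small $\tau$. By monotone convergence, some fixed $\tau>0$ achieves this with probability at least $0.7$ over $\Pi$ and the seed.

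**Deterministic algorithms.** Take $L=1$, $\epsilon^{d-1}=1/4$ and $\mu^2=8\log(4Q)/(d-1)$. Answer $1/2$ to every query.

By (2) and (3), a uniform point on the unit sphere about $x_i$ lies in a given $B(x_j,1)$, $j\neq i$, with probability at most $1/(4Q)$. It lies in $B(\hat x,\epsilon)$ with probability at most $1/4$. Choose $p_i$ on that sphere outside these balls. Since $Q+1<2^d$, we can also choose $p_0\in B(0,2)$ outside $B(\hat x,\epsilon)$ and all the $B(x_j,1)$.

Each choice is from a set of positive measure, so the distances $\|p_i-\hat x\|$ can be made distinct. For $S=\{p_0,\dots,p_Q\}$ and small $\tau$, the function $\phi^\tau_S$ is admissible, produces the given answers, and has gradient norm greater than $\epsilon$ at $\hat x$. Finally, $\mu/\epsilon=\sqrt{8\beta}(1+O(\omega))$. ∎

### 2. Proof of Proposition III.2

Take $L=\epsilon=1$ and
$$t^2=1-(K^8/Q)^{2/d},\quad n=\lfloor Q/K^2\rfloor,\quad\gamma=d^{-2},\quad\eta=1/(20K^2).$$
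Then $t^2\ge2/d$, and (1) gives $\alpha:=\alpha(t)\ge K^7/Q$.

We use the following net theorem [17]. Suppose a family of sets induces at most $P$ subsets on any $2n$ points, and $np\ge8$. Then $n$ independent samples meet every member of measure greater than $p$, except with probability $2P2^{-np/2}$.

For fixed $x$ and $a$, apply it with $p=\eta\alpha$ to the sets
$$\{u:\langle u,\theta\rangle\ge t,\ f(x+au)>v\},\qquad\|\theta\|=1,\quad v\in[-\infty,\infty).\tag{6}$$
Halfspaces induce at most $(2n)^{d+1}$ subsets and superlevel sets at most $2n+1$, so $P\le Q^{d+2}$. Also $np\ge K^3/40$ and $K\ge C_0d$. The exceptional probability is therefore at most $\eta$ whenever $Q\le e^{d^2}$.

Set $a=2t(1-1/d)$. If $\|\nabla f(x)\|>1$, every $u$ in the cap about $-\nabla f(x)$ satisfies
$$f(x+au)\le f(x)-at+a^2/2\le f(x)-\gamma.\tag{7}$$

**Correctness of Algorithm 1.** The set (6) for the chosen $\theta$ and $v=v_{k+1}$ contains no sample. Outside the exceptional event, it occupies at most a fraction $\eta$ of its cap. Hence $f(x_{k+1})\le v_{k+1}$ in all rounds, except with probability $2K^2\eta=1/10$.

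On this event, (7) shows that a returned point has gradient norm at most 1. The cap about $-\nabla f(0)$, or any cap if this gradient vanishes, gives $v_1\le f(0)+2$. Every later round that does not return lowers $v_k$ by at least $\gamma$, while $v_k\ge\inf f$. Since $(K^2-2)\gamma>\Delta+2$, the algorithm returns within its budget unless it aborts.

**Separation.** Let $b=\sqrt{6\beta}\le1/2$ and $\mu^2=2a^2(1-b)$. Then $\mu\ge a$ and $\mu=4\sqrt\beta(1-O(\omega))$.

Suppose all earlier queries are at distance at least $a$ from the current center $x$. Let $z$ be one of them, possibly from the current round, and put $r=\|z-x\|$. A new query $x+au$ is within $\mu$ of $z$ only if the cosine between $u$ and $z-x$ is at least
$$\frac r{2a}-\frac{\mu^2-a^2}{2ar}\ge b.$$
By (1), this has probability at most $Q^{-3}$. The next center is within $a$ of $z$ only if the corresponding cosine is at least $1/2$. This has probability at most $e^{-d/8}/\alpha$.

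A union bound shows that the supposition persists and no abort occurs, except with probability $1/Q+Q^3e^{-d/8}\le2/Q$. The total failure probability is below $1/3$.

**Deterministic search.** Take $\mu=a=\sqrt{8\beta}(1-O(\omega))$ and query the origin. Around the current queried point, choose $n$ points on the sphere of radius $a$ that meet every cap and preserve the separation. Such a set exists, because a random one fails with probability at most $\eta+Q^2e^{-d/8}<1$.

Move to the best of these points if it decreases $f$ by at least $\gamma$, and otherwise stop. By (7) the output is correct. There are at most $\Delta d^2+1$ rounds, which fits the budget. ∎

## Appendix C. Proof of Theorem IV.1

**Attainability.** Keep $L=\epsilon=1$ and $t,n,\gamma$ from Appendix B-2, and fix $n$ directions that meet every cap. Run direct search on $\tilde f$ with radius $t$ and required decrease $\gamma$. Let $\delta=t^2(1-1/d)/4$.

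At a point with gradient norm greater than 1, some direction decreases $f$ by at least $t^2/2$. It therefore decreases $\tilde f$ by at least $t^2/(2d)\ge\gamma$. The search stops at a correct point within $(\Delta+1)d^2+1$ rounds. Moreover, $4\delta\ge1-Q^{-2/d}-O(\log K/d)$.

**Impossibility.** Take $L=1$, $\epsilon=20^{-1/d}$, $D_-=(20Q)^{-1/d}$ and $D_+=(\log 20Q)^{1/d}$. Put
$$m=(D_+^2+D_-^2)/4,\qquad\delta=(D_+^2-D_-^2)/4.$$
For $f=\phi^\tau_\Pi$, define
$$\tilde f(x)=\begin{cases}m&\text{if }|f(x)-m|\le\delta,\\ f(x)&\text{otherwise.}\end{cases}\tag{8}$$

Run the algorithm with the constant answer $m$. Its queries and output are independent of $\Pi$, so they almost surely have unique nearest points. With probability at least $4/5$, all query distances lie in $[D_-,D_+]$, the output distance exceeds $\epsilon$, and $\operatorname{dist}(0,\Pi)\le D_+\le2$.

By (4), for a small fixed $\tau$, with probability at least $3/4$ this is the actual run on an admissible instance, and it fails. Finally,
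$$4\delta/\epsilon^2=(20\log20Q)^{2/d}-Q^{-2/d}=1-Q^{-2/d}+O(\log d/d).\qquad∎$$

## Appendix D. Proof of Theorem V.1

### 1. The algorithm

Take $L=\epsilon=1$, $s^2=1/(64d\ell)$ and $\delta\le s/8$. Below, $Z$ and $Z'$ denote fresh standard Gaussian vectors. Define
$$F(x)=\mathbb Ef(x+sZ),\qquad G(x)=\mathbb E\|\nabla f(x+sZ)\|^2.$$
The Hessian of $f$ exists almost everywhere. Each of its eigenvalues $h\in[-\ell,1]$ satisfies $h^2\le2\ell-\ell h$. The Gaussian Poincaré inequality therefore gives
$$G\le\|\nabla F\|^2+2s^2d\ell-s^2\ell\operatorname{tr}\nabla^2F.\tag{9}$$

Starting from $x_0=0$, perform $T=\lceil64(\Delta+1)\rceil$ steps
$$y_j=x_j+\sqrt{w_j}\,Z,\qquad x_{j+1}=y_j-\hat g_j.$$
Here $w_j$ is exponential with mean $s^2\ell$, and $\hat g_j$ averages $32d$ independent copies of
$$s^{-1}\big[\tilde f(y_j+sZ)-\tilde f(y_j+sZ')\big]Z.$$
Output $y_j+sZ$ for a uniformly random $j$. This uses $O(K)$ queries.

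An exponential variable satisfies $\mathbb E\chi(w)-\chi(0)=\mathbb Ew\cdot\mathbb E\chi'(w)$, an identity used for step lengths in [18]. With the heat equation, it gives
$$\mathbb EF(y_j)-\mathbb EF(x_j)=\tfrac12s^2\ell\,\mathbb E\operatorname{tr}\nabla^2F(y_j).\tag{10}$$
Since $F$ satisfies Assumption 1,
$$F(x_{j+1})\le F(y_j)-\tfrac12\|\nabla F(y_j)\|^2+\tfrac12\|\hat g_j-\nabla F(y_j)\|^2.\tag{11}$$

Condition on $y_j$. The bias of $\hat g_j$ has norm at most $\delta/s$. For $H=f(y_j+sZ)-f(y_j+sZ')$, Gaussian integration by parts gives $\mathbb EH^2\|Z\|^2=d\,\mathbb EH^2+2\mathbb EH\langle\nabla_ZH,Z\rangle$. The Young and Poincaré inequalities then yield
$$\mathbb EH^2\|Z\|^2\le2d\,\mathbb EH^2+4\mathbb E\|\nabla_ZH\|^2\le8ds^2G(y_j).$$
Consequently $\mathbb E\|\hat g_j-\nabla F(y_j)\|^2\le G(y_j)/2+2\delta^2/s^2$. Combining this with (9)–(11) and summing,
$$\frac1T\sum_j\mathbb EG(y_j)\le\frac{4(\Delta+1)}T+4s^2d\ell+\frac{4\delta^2}{s^2}\le\frac3{16}.$$
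By Markov's inequality, the output fails with probability at most $3/16$.

Given its center and the past, each query is Gaussian with covariance $s^2I$. Bounding its density shows that it falls within $\mu=s\sqrt d/e$ of a given point with probability at most $e^{-d/2}$. Enforcing this separation adds at most $Q^2e^{-d/2}\le1/8$ to the failure probability. This proves both left-hand inequalities.

### 2. The regularized instance

For $\lambda\ge2$, put $\kappa=\lambda/(\lambda-1)\le2$ and
$$\psi_S(x)=\max_y\Big\{\phi_S(y)-\tfrac\lambda2\|y-x\|^2\Big\}.$$
The maximizer $y_S(x)$ is unique by strong concavity. The function $\psi_S+\frac\lambda2\|\cdot\|^2$ is a supremum of affine functions. The function $\frac\kappa2\|\cdot\|^2-\psi_S$ is a partial minimum of a jointly convex function, because the form $\kappa\|x\|^2+\lambda\|x-y\|^2-\|y\|^2$ is positive semidefinite. Hence $\psi_S$ is differentiable with curvature in $[-\lambda,\kappa]$, and
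$$\nabla\psi_S(x)=\lambda(y_S(x)-x).$$
For a single point, $y_{\{p\}}(x)=p+\kappa(x-p)$ and $\psi_{\{p\}}=\kappa\phi_{\{p\}}$. It follows that $\phi_S\le\psi_S\le\kappa\phi_S$.

If $S\subset\Pi$, then $\phi_\Pi\le\phi_S$, and so
$$\phi_\Pi(y_S(x))=\phi_S(y_S(x))\ \Longrightarrow\ \psi_\Pi(x)=\psi_S(x)\text{ and }y_\Pi(x)=y_S(x).\tag{12}$$

**Lemma D.1.** There are absolute constants $A,C_1,C_2,c$ with the following property. Let
$$2\le\lambda\le\frac d{20Aq^4},\qquad D^2=1+C_1\beta,\qquad g=c\sqrt{\frac\lambda{dq^3}}.$$
For a point $z$, put $S=\Pi\cap B(z,D)$, $y=y_S(z)$ and $r=\operatorname{dist}(y,S)$. Call $z$ *regular* for $\Pi$ if $S\neq\emptyset$ and
$$g/\lambda\le\|y-z\|\le C_2\sqrt\beta,\qquad r\le D,\qquad\Pi\cap B(y,r)\subset S.$$
A fixed point is regular with probability $1-O(Q^{-3})$.

*Proof.* Take $z=0$ and order the points $p_1,p_2,\dots$ of $\Pi$ by norm. The numbers $\Gamma_i=\|p_i\|^d$ are unit-rate Poisson arrival times, and the directions are independent and uniform. Put
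$$h_i=\tfrac12\|p_i\|^2,\quad\sigma_n=\sum_{i\le n}p_i,\quad J=\Big\lceil\frac d{A\lambda q^3}\Big\rceil,\quad J'=400J.$$
Then $20q\le J<J'\le d$. With probability $1-O(Q^{-3})$, the following hold for $n\in\{J,J',d\}$ and all $p_i\in S$:

- (a) $\Gamma_1\ge Q^{-3}$, $\ n/2\le\Gamma_n\le2n$, and $|S|\le Q^{3+C_1/2}$.
- (b) $\|\sigma_n\|\le C\sqrt n$.
- (c) $|\langle p_i,\sigma_{J'}-p_i\mathbf 1_{i\le J'}\rangle|\le C'\sqrt{J\beta}$, where $C'$ depends only on $C_1$.

Part (a) follows from the Chernoff and Markov inequalities. Given the norms, a sum of $n$ of the points of $S$ is subgaussian in every unit direction, with variance proxy at most $4n/d$. A union bound over a $1/2$-net of the sphere gives (b). Conditioning also on $p_i$ and taking a union bound over $S$ gives (c).

By (a), $h_1\ge\frac12-3\beta$, $h_d\le\frac12+\beta$, and $h_{J'}-h_J\ge4/d$. For $C_1\ge2$, the first $d$ points belong to $S$. The point $y$ maximizes
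$$H(v)=\min_{p_i\in S}\big(h_i-\langle p_i,v\rangle\big)-\tfrac{\lambda-1}2\|v\|^2.$$
Averaging over the first $n$ points and using (b),
$$\min_{p_i\in S}\big(h_i-\langle p_i,y\rangle\big)\le h_n+C\|y\|/\sqrt n.\tag{13}$$

*Upper bounds.* Use (13) with $n=d$, together with $H(y)\ge H(0)=h_1$. This gives $\frac12\|y\|^2\le4\beta+C\|y\|/\sqrt d$, so $\|y\|\le C_2\sqrt\beta$. Since $r^2$ is $\|y\|^2$ plus twice the left side of (13), we also get $r^2\le1+C_2\beta$ after enlarging $C_2$. The constant $C_2$ does not depend on $C_1$.

*No further points.* Given $S$, the expected number of points of $\Pi$ in $B(y,r)\setminus B(0,D)$ is $r^d\Pr(\|y+v\|>D)$, where $v$ is uniform in $B(0,r)$. This event requires the cosine between $y$ and $v$ to be at least $(C_1-C_2-C_2^2)\sqrt\beta/(4C_2)$. Since $r^d\le Q^{C_2/2}$, (1) makes the expectation at most $Q^{-3}$ for large $C_1$. Such a $C_1$ also ensures $r\le D$.

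*Lower bound.* Consider $v=-8\beta\sigma_{J'}$. For $i\le J'$ we have $(1+16\beta)h_i\ge\frac12+\beta\ge h_{J'}$, and for $i>J'$ we have $h_i\ge h_{J'}$. By (b) and (c), for large $A$,
$$H(v)\ge h_{J'}-8C'\sqrt{J\beta^3}-C\lambda J\beta^2\ge h_{J'}-1/d\ge h_J+3/d.$$
Since $H(y)\ge H(v)$, (13) with $n=J$ gives $\|y\|\ge3\sqrt J/(Cd)\ge g/\lambda$ for small $c$. ∎

### 3. The bound on separation

Write $\rho=\ell/L\in[1,d]$. Take $L=2$, $\lambda=\min\{2\rho,d/(20Aq^4)\}$, $\epsilon=g/2$, and $\mu=C_3\sqrt\beta$ with $C_3$ large. Then
$$L\mu/\epsilon=O(q^2/\sqrt\lambda)=O(q^4/\sqrt\rho).$$
The hypotheses give $\Delta\ge d^2g^2/8\ge4$. Thus $\psi_\Pi$ is admissible whenever $\operatorname{dist}(0,\Pi)\le2$, which fails with probability $e^{-2^d}$.

If $\hat x$ is at distance at least $\mu/2$ from all queries, append it as another query. In either case there is an index $i$ with $\|\hat x-x_i\|<\mu/2$ and $\|\hat x-x_j\|\ge\mu/2$ for $j\ne i$. Put $\nu=g/(4\lambda)\le\sqrt\beta$. Move $\hat x$ toward $x_i$ by at most $\nu$, to a point $x'$ whose distance from $x_i$ is a multiple of $\nu$. At most $Q$ such distances are possible.

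Consider the following ideal run. At $z=x_j$, inspect $\Pi_j$ on $B(z,D)$ and then on the ball $B(y,r)$ of Lemma D.1. Answer $\psi_S(z)$, or 0 if $S$ is empty. At the end, make the same two inspections of $\Pi_i$ at $z=x'$.

All queries are regular for their own processes, except with probability $O(Q^{-2})$. Given the answers, rotation invariance lets us replace $x'-x_i$ by a vector of the same length along the first axis. A union bound over the index and the length shows that $x'$ is regular for $\Pi_i$, except with probability $O(1/Q)$.

Suppose all these points are regular. Every inspected point of $\Pi_j$ then lies in one of its balls $B(z,D)\subset B(x_j,2)$. Every inspected ball with another index has radius at most $D$, and its center is at distance at least
$$\mu/2-\nu-C_2\sqrt\beta\ge\mu/4$$
from $z$. That ball is determined by the answers and the other processes. By (3) and (5), a regular but unclean outcome has probability at most
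$$O(dQ^2)\,(1+C_1\beta-C_3^2\beta/64)^{(d-1)/2}=O(1/Q).$$

On regular clean outcomes, Lemma A.1 and (12) show that the run on $\psi_\Pi$ equals the ideal run and that $\|\nabla\psi_\Pi(x')\|\ge g$. The gradient is $\lambda$-Lipschitz, so $\|\nabla\psi_\Pi(\hat x)\|\ge3g/4>\epsilon$. The algorithm fails with probability $1-O(1/Q)$.

### 4. The bound on evaluation errors

Let $k=\max\{2,\lfloor\rho\rfloor\}$, $n=\lfloor d/k\rfloor$ and $\lambda=20k$. Let $f$ be the sum of $n$ independent $k$-dimensional copies of $\psi_\Pi$, acting on disjoint blocks of coordinates. Take $L=40$ and $\epsilon=\sqrt n/8$. Assumptions 1 and 2 hold because $20k\le40\rho$. Also $f\ge0$ and $\mathbb Ef(0)\le n$, so the initial gap is at most $20n\le\Delta$ with probability at least $0.95$.

Fix a point $x$ in one block. Let $p$ be its nearest Poisson point and $V=\|x-p\|^k$. The point $p$ is also nearest to $p+\kappa(x-p)$ with probability
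$$\mathbb Ee^{-(\kappa^k-1)V}=\kappa^{-k}\ge0.95.$$
In that case (12) gives $\nabla\psi_\Pi(x)=\kappa(x-p)$. Since $\Pr(\|x-p\|\le1/5)\le0.04$, the block gradient has norm at least $1/5$ with probability at least $0.9$. By Markov's inequality, this holds in at least half the blocks with probability at least $0.8$. At any fixed point, therefore, $\|\nabla f\|>\epsilon$ with probability at least $0.8$.

From $\frac12V^{2/k}\le\psi_\Pi(x)\le\frac\kappa2V^{2/k}$ we obtain
$$|\psi_\Pi(x)-\tfrac12|\le\tfrac2k(1+V+|\log V|).$$
Each block is thus subexponential with scale $O(1/k)$. The mean $m=\mathbb Ef(x)$ does not depend on $x$. By Bernstein's inequality, for $\delta=C(\sqrt{nq}+q)/k$ and each fixed $x$,
$$\Pr(|f(x)-m|>\delta)\le1/(20Q).$$

Use the oracle (8) and compare with the run whose answers are all $m$, as in Appendix C. With probability at least $0.7$, the instance is admissible and the algorithm fails. Since $nk\ge d/2$ and $n\le2d/\rho$, we have $L\delta/\epsilon^2=O(q/\sqrt{d\rho})$, as claimed. ∎
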